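\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bla}{\bm{\lambda}}
\title{Coercive Landscapes at the Optimal Width:\\ $n+1$ Neurons Eliminate Bad Local Minima at Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Sun and Srikant showed that a regularized deep convolutional network can have a coercive loss whose local minima all have zero training error. For $n$ samples in dimension $d$, depth $l$ and filter length $s$, their theorem needs more than $(d+ls)n$ rectified quadratic neurons in the last hidden layer. We prove that $n+1$ neurons suffice for the same network and the same regularizer, and that $n+1$ cannot be replaced by $n$. The result holds for every activation $(z)_+^p$, including ReLU. We then strengthen the conclusion from zero training error to global optimality. With explicit coercive regularizers, every local minimum is a global minimum for single-layered networks with $n+2$ neurons, for deep networks with $n+2$ parallel branches, and for ordinary fully connected ReLU networks whose widths are polynomial in $n$ at each fixed depth. The main observation behind the width bound is that the least loss in a ball is a concave function of the regularization coefficients, and that a redundant neuron at a local minimum makes this function non-differentiable.
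\end{abstract}

\section{Introduction}

How wide must a deep network be before its loss has no traps for local search? Two kinds of traps are relevant. One is a local minimum that misclassifies part of the data. The other is a path on which the loss keeps decreasing while the parameters diverge. Removing the first kind can create the second: the extra neuron of \cite{liang2018adding} eliminates bad local minima, but it may move them to infinity \cite{kawaguchi2019}.

Liang, Sun and Srikant \cite{lss} removed both at once. They penalize each rectified quadratic unit (ReQU) of the last hidden layer with its own coefficient. For almost all small coefficients, the loss is coercive and every local minimum has zero training error. With one hidden layer, their theorem needs $n+1$ neurons, where $n$ is the sample size. With convolutional layers underneath, it needs more than $(d+ls)n$, where $d$ is the input dimension, $l$ the depth and $s$ the filter length. For image-sized inputs, this means thousands of neurons per sample. They also point out that the local minima are not shown to minimize the loss itself. This leaves two questions:
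\begin{center}
\textit{Does the required width really grow with the depth and the input dimension?\\
Can a deep nonlinear network have a coercive loss whose local minima are all global?}
\end{center}
We answer the first question in the negative and the second in the affirmative.

\subsection{Our Strategy: Ruling Out Flat Curves}

As in \cite{lss}, we show that every local minimum has an inactive neuron, and then perturb that neuron. The difference lies in how the inactive neuron is found. The argument of \cite{lss} counts degrees of freedom. If all neurons are active, each regularization coefficient is an eigenvalue of a matrix built from the loss derivatives and the features. This is an exceptional event when there are more coefficients than free quantities. In a deep network the features vary too, and counting their coordinates produces the factor $d+ls$.

We make no such count. If more than $n$ neurons are active, their outputs on the data are linearly dependent. Rescaling them along the dependence gives a curve on which the predictions are constant, and at a local minimum the whole loss is constant on it. We have two ways of ruling out such a curve.

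The first leaves the regularizer of \cite{lss} unchanged. The individual penalties of the neurons vary along the curve. However, they equal the gradient, with respect to the coefficients, of the least loss in a small ball, whenever that gradient exists. By concavity it exists almost everywhere. The lower layers play no part in this argument.

The second uses one more neuron, so that the curve can also keep the total penalty fixed. We then add a term that has no local minimum along such curves and that vanishes to second order when a neuron is inactive. This term forces a neuron to be inactive without obstructing its later use, which is what yields exact global optimality.

\subsection{Overview of Main Results}

We call a loss \emph{coercive} if it tends to $+\infty$ with the norm of the parameters. Such a loss has no decreasing path to infinity. The losses in the following three results are coercive.
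\begin{itemize}[leftmargin=*]
\item For the convolutional network and regularizer of \cite{lss}, $n+1$ neurons in the last hidden layer give zero training error at every local minimum, for all $d$, $l$ and $s$ and every activation $(z)_+^p$ (Theorem~\ref{thm:cnn}). The statement is false with $n$ neurons (Proposition~\ref{prop:sharp}).
\item For single-layered networks with $n+2$ neurons, or deep networks with $n+2$ parallel branches, one extra product term makes every local minimum global. This holds for all positive regularization coefficients (Theorem~\ref{thm:branch}).
\item For fully connected ReLU networks with $l$ hidden layers, an augmented path norm makes every local minimum global, provided that layer $k$ has at least $(n+2)(n+1)^{l-k}$ neurons (Theorem~\ref{thm:fc}).
\end{itemize}

Section~\ref{sec:prelim} defines the models and Section~\ref{sec:main} states the theorems. Section~\ref{sec:disc} discusses lower bounds and other architectures. Theorem~\ref{thm:cnn} is proved in Section~\ref{sec:proof}, and Section~\ref{sec:concl} concludes. The appendices contain the remaining proofs.

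\subsection{Related Works}

The closest results are Theorems~1 and~2 of \cite{lss}, described above.\footnote{Our references follow the arXiv version of \cite{lss}. The survey \cite{survey} restates its result with global optimality in the conclusion, but what \cite{lss} proves is zero training error; see Remark~(iv) after its Theorem~1.} The same authors later treated single-layered ReLU networks with $n+1$ neurons and bounded the test error of their local minima \cite{lss2}. Thus the cases $l=1$, $p\in\{1,2\}$ of Theorem~\ref{thm:cnn} are essentially theirs. For their deep network we know of no earlier improvement on $(d+ls)n$.

Two of our ingredients come from Haeffele and Vidal \cite{hv}, who study sums of homogeneous branches. They show that a local minimum with a zero branch is global, and they rescale branches along a linear dependence to obtain non-increasing paths to a global minimum. Related results follow from convex reformulations \cite{wang,kim}. Such paths can begin with a flat segment, so non-strict bad local minima remain possible. For single-layered ReLU networks with ordinary weight decay, Boursier et al.\ \cite{boursier} show that most activation regions are free of spurious minima at width about $\min(n^d,2^n)$, and give data for which such a width is needed. Pieper and Petrosyan \cite{pieper} use concave penalties to obtain sparse local solutions for shallow networks. Our product term has a similar purpose, but it leaves the optimal value unchanged.

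The path norm in Theorem~\ref{thm:fc} is that of \cite{neyshabur}. Ergen and Pilanci \cite{ergen} use path regularization to convexify the training of parallel networks. Balancing penalties are common in matrix factorization \cite{ge}, and the quantities we balance are those studied in \cite{du}. Finally, it is classical that a generic linear objective has a unique optimizer because convex functions are differentiable almost everywhere; see \cite{rockafellar,bolte}. Lemma~\ref{lem:generic} is a local form of this principle.

\subsection{Discussions on the Scope of the Results}

Our results concern local minima. They say nothing about the time needed to escape saddle points, and unlike \cite{lss} we do not obtain an inactive neuron at every critical point. There is also a trade-off among the theorems. Theorem~\ref{thm:cnn} has the optimal width, but it concludes zero training error only. Theorem~\ref{thm:fc} concludes global optimality for a standard architecture, but its widths are exponential in the depth, and we do not claim that they are optimal.

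\section{Preliminaries}\label{sec:prelim}

We write $(z)_+=\max\{z,0\}$ and $[n]=\{1,\dots,n\}$. Norms without a subscript are Euclidean. Local minima need not be strict.

\textbf{Loss and error.} The dataset is $\mathcal D=\{(x_i,y_i)\}_{i=1}^n\subset\R^d\times\{-1,1\}$. For a network $f(x;\bth)$, let $\bm f(\bth)=(f(x_i;\bth))_{i\in[n]}$. Given $\ell:\R\to[0,\infty)$, put
\[
E(\bm f)=\sum_{i=1}^n\ell(-y_if_i).
\]
The network has \emph{zero training error} if $y_if(x_i;\bth)>0$ for all $i$. When a point $\bth^*$ is under discussion, we write
\begin{equation}\label{eq:q}
\bm f^*=\bm f(\bth^*),\qquad \bm q=-\nabla E(\bm f^*),\qquad\text{so that}\quad q_i=y_i\,\ell'(-y_if_i^*).
\end{equation}

\textbf{Last hidden layer.} Fix $p>0$. Given a feature map $\bm h(x;\bm v)$ with trainable parameters $\bm v$, let
\begin{equation}\label{eq:net}
f(x;\bth)=\sum_{j=1}^m a_j\big(\bm w_j^\top\bm h(x;\bm v)+b_j\big)_+^p .
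\end{equation}
We set $\bm u_j=(\bm w_j,b_j)$, $\bth_j=(a_j,\bm u_j)$ and $\bth=(\bth_1,\dots,\bth_m,\bm v)$. Neuron $j$ is \emph{active} if $\bth_j\ne\bm0$. Its penalty is
\begin{equation}\label{eq:r}
r(\bth_j)=\frac{|a_j|^{p+1}+p\|\bm u_j\|^{p+1}}{p+1}.
\end{equation}
The case $p=1$ is ReLU with weight decay. The case $p=2$ is ReQU with the cubic penalty of \cite{lss}. For $t\ge0$, multiplying $\bth_j$ by $t^{1/(p+1)}$ multiplies both the output and the penalty of neuron $j$ by $t$.

\textbf{Convolutional layers.} For a filter $\bm v\in\R^s$ and a vector $\bm z\in\R^{d'}$ extended by zeros, the padded convolution is
\[
(\bm v*\bm z)(j)=\sum_{i=1}^s\bm v(i)\,\bm z(i+j-s),\qquad j\in[d'+s-1].
\]
Let $\sigma$ be a Leaky ReLU, with slope $1$ on the positive axis and a fixed slope in $(0,1)$ on the negative axis. The feature map of \cite{lss} has filters $\bm v=(\bm v_1,\dots,\bm v_{l-1})$ and is
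\begin{equation}\label{eq:cnn}
\bm h(x;\bm v)=\sigma\big(\bm v_{l-1}*\cdots\sigma(\bm v_2*\sigma(\bm v_1*x))\cdots\big).
\end{equation}
For $l=1$ we have $\bm h=x$, and \eqref{eq:net} is a single-layered network.

\textbf{Multi-branch network.} Let $\phi(x;\bm\vartheta)$ and $r(\bm\vartheta)$ be continuous in $\bm\vartheta\in\R^N$ and positively homogeneous in $\bm\vartheta$ of the same degree $\kappa>0$, with $r(\bm\vartheta)>0$ for $\bm\vartheta\neq\bm0$. A network with $m$ branches is $f(x;\bth)=\sum_{j=1}^m\phi(x;\bth_j)$. The single-layered network with penalty \eqref{eq:r} is one example. In another, $\phi$ is any bias-free ReLU network on the input $(x,1)$, with $\kappa$ fully connected or convolutional weight layers, and $r(\bm\vartheta)=\|\bm\vartheta\|^\kappa$.

\textbf{Fully connected ReLU network.} We describe this network as a directed graph. Its \emph{input nodes} are the $d$ coordinates of $x$, which form layer $0$, and a constant node with value $1$. Hidden layer $k\in[l]$ has $m_k$ nodes, and layer $l+1$ is a single output node. All edges between consecutive layers are present. Each hidden node also receives an edge from the constant node, which carries its bias. The edge from $u$ to $v$ has weight $\theta_{uv}$. A hidden node has value $h_v=(\sum_u\theta_{uv}h_u)_+$, and the output node takes the same sum without the rectifier.

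A \emph{path} runs from an input node to the output node. Define the path norm, the flow through an edge $e$, and the imbalance of a hidden node $v$ by
\[
P=\sum_{\text{paths }\pi}\ \prod_{e'\in\pi}|\theta_{e'}|,\qquad
F_e=\sum_{\text{paths }\pi\ni e}\ \prod_{e'\in\pi}|\theta_{e'}|,\qquad
\beta_v=\sum_u\theta_{uv}^2-\sum_w\theta_{vw}^2 .
\]
Let $S_K$ be the elementary symmetric polynomial of degree $K$. By convention $S_0=1$, and $S_K=0$ if it has fewer than $K$ arguments. For each non-input node $v$, put
\[
T_v=S_{n+2}\big((F_{uv})_u\big).
\]
Thus $T_v=0$ exactly when at most $n+1$ edges into $v$ have positive flow.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

We use the two assumptions of \cite{lss}, except that one derivative of the loss is enough.

\begin{assumption}[Loss function]\label{as:loss}
The function $\ell:\R\to[0,\infty)$ is non-decreasing and differentiable, and there is $\e>0$ with $\ell'(z)\ge\e$ for all $z\ge0$.
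\end{assumption}

\begin{assumption}[Dataset]\label{as:data}
The inputs $x_1,\dots,x_n$ are pairwise distinct.
\end{assumption}

\subsection{Multilayer Convolutional Neural Network}

For the network \eqref{eq:net} with features \eqref{eq:cnn}, consider the loss
\begin{equation}\label{eq:loss}
L_n(\bth;\bla)=E(\bm f(\bth))+\sum_{j=1}^m\lambda_j\,r(\bth_j)+\Omega(\bm v),
\end{equation}
where $\Omega(\bm v)=\frac{\lambda_c}{4}\sum_{k=1}^{l-1}(\|\bm v_k\|^2-1)^2$.

\begin{theorem}\label{thm:cnn}
Let $m\ge n+1$, $l\ge1$, $s\ge1$, $p>0$ and $\lambda_c>0$, and let Assumptions~\ref{as:loss} and~\ref{as:data} hold. There are a number $\lambda_0>0$, independent of $m$ and $\lambda_c$, and a set $\mathcal C\subset\R^m$ of measure zero such that, for every $\bla\in(0,\lambda_0)^m\setminus\mathcal C$:
\begin{itemize}
\item[(1)] the loss \eqref{eq:loss} is coercive;
\item[(2)] each of its local minima has zero training error and at most $n$ active neurons in the last hidden layer.
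\end{itemize}
\end{theorem}

\textbf{Remarks:} (i) For $p=2$ this is Theorem~2 of \cite{lss} with $m>(d+ls)n$ replaced by $m>n$. (ii) Remark~(iii) after Theorem~1 of \cite{lss} suggests that other powers $p$ might need a different width. The same width serves for all of them. (iii) The loss $\ell$ need not be convex, and local minima at which $L_n$ is not differentiable are covered. (iv) The set $\mathcal C$ may depend on everything that is fixed before $\bla$ is chosen.

\subsection{Single-layered and Multi-branch Networks}

For a multi-branch network we give all branches the same coefficient and add one term:
\begin{equation}\label{eq:loss-branch}
L_n(\bth;\lambda,\mu)=E(\bm f(\bth))+\lambda\sum_{j=1}^m r(\bth_j)+\mu\prod_{j=1}^m r(\bth_j)^2 .
\end{equation}

\begin{theorem}\label{thm:branch}
Let $m\ge n+2$, and let $\ell\ge0$ be convex and differentiable. For every dataset and all $\lambda,\mu>0$:
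\begin{itemize}
\item[(1)] the loss \eqref{eq:loss-branch} is coercive;
\item[(2)] every local minimum is a global minimum, and its value is the infimum of $E+\lambda\sum_jr(\bth_j)$ over networks with any number of branches.
\end{itemize}
If Assumption~\ref{as:loss} also holds and some network with branches $\phi$ has zero training error, then so does every local minimum whenever $\lambda<\lambda_0$. Here $\lambda_0>0$ is independent of $m$ and $\mu$.
\end{theorem}

\textbf{Remarks:} (i) For single-layered networks, Assumption~\ref{as:data} guarantees that some network has zero training error, by Lemma~\ref{lem:margin} below. (ii) With $\mu=0$ the theorem fails at every width. Take a single-layered network, the logistic loss, and two samples such that $\bm z_i=(x_i,1)$ satisfy $\bm z_1^\top\bm z_2<0$. For small $\lambda$, the problem with the first sample alone is minimized by $m$ equal nonzero neurons with $\bm u_j$ a positive multiple of $\bm z_1$. Near that point the output on $x_2$ is identically zero. So the point is a local minimum for both samples, and its training error is not zero.

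\subsection{Fully Connected ReLU Network}

For a fully connected ReLU network, consider the loss
\begin{equation}\label{eq:loss-fc}
L_n(\bth;\lambda,\mu)=E(\bm f(\bth))+\lambda P+\mu\sum_{v\text{ hidden}}\beta_v^2+\mu\sum_{v\text{ non-input}}T_v^2 .
\end{equation}

\begin{theorem}\label{thm:fc}
Let $l\ge1$ and $m_k\ge(n+2)(n+1)^{l-k}$ for all $k\in[l]$. Let $\ell\ge0$ be convex and differentiable. For every dataset and all $\lambda,\mu>0$:
\begin{itemize}
\item[(1)] the loss \eqref{eq:loss-fc} is coercive;
\item[(2)] every local minimum is a global minimum, and its value is the infimum of $E+\lambda P$ over networks with $l$ hidden layers of any widths.
\end{itemize}
If Assumptions~\ref{as:loss} and~\ref{as:data} also hold, every local minimum has zero training error whenever $\lambda<\lambda_0$. Here $\lambda_0>0$ depends only on $\mathcal D$ and $\ell$.
\end{theorem}

\textbf{Remarks:} (i) All weights and biases are trained. There are no special neurons, skip connections or constraints. (ii) With two hidden layers, the widths are $(n+1)(n+2)$ and $n+2$, whatever $d$ is. (iii) The regularizer depends on the data only through $n$. All flows are obtained from one forward and one backward pass with the absolute weights.

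\section{Discussions}\label{sec:disc}

We now examine how far the width and the architecture in Theorem~\ref{thm:cnn} can be relaxed.

\subsection{Network Size}

Proposition~1 of \cite{lss} concerns local minima with training error at least $1-m/n$. This bound is zero at $m=n$, so it leaves open whether $n$ neurons suffice. They do not.

\begin{proposition}\label{prop:sharp}
Let $p=2$, $l=1$ and $m=n\ge8$, and let $\ell$ be the logistic loss. There is a dataset satisfying Assumption~\ref{as:data} with the following property. For every $\lambda_0>0$, the cube $(0,\lambda_0)^m$ contains a nonempty open set of $\bla$ for which \eqref{eq:loss} has a local minimum with $y_if(x_i;\bth)<0$ for some $i$.
\end{proposition}

This example has one hidden layer. For ReLU and ReQU, extra depth can save at most four neurons, whichever regularizer is used.

\begin{proposition}\label{prop:depth}
Let $p\in\{1,2\}$. For all $n,d,l,s$, there is a dataset satisfying Assumption~\ref{as:data} on which the network \eqref{eq:net} with features \eqref{eq:cnn} can have zero training error only if $m\ge n-p-1$.
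\end{proposition}

\subsection{Other Lower Layers}

The form of the convolutional layers is used only to keep the samples apart.

\begin{proposition}\label{prop:other}
In \eqref{eq:net} and \eqref{eq:loss}, let $\bm v$ range over any set $\mathcal V\subset\R^N$, let $\bm h$ be any feature map, and let $\Omega:\mathcal V\to[0,\infty)$ be any function. Suppose that, for some $B,\delta>0$,
\[
\|\bm h(x_i;\bm v)\|\le B,\qquad\|\bm h(x_i;\bm v)-\bm h(x_{i'};\bm v)\|\ge\delta\qquad(\bm v\in\mathcal V,\ i\ne i').
\]
If $m\ge n+1$ and Assumption~\ref{as:loss} holds, then conclusion (2) of Theorem~\ref{thm:cnn} holds for local minima subject to $\bm v\in\mathcal V$, for some $\lambda_0>0$ and almost every $\bla\in(0,\lambda_0)^m$.
\end{proposition}

\textbf{Remark:} For example, take any number of fully connected or multi-channel convolutional Leaky ReLU layers. Restrict their parameters to a compact set on which each linear map is injective, as an orthogonality constraint does. Under Assumption~\ref{as:data} the hypothesis follows by compactness, and the loss is coercive. In particular, the constraint creates no bad local minima on its boundary.

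\section{Proof of Theorem~\ref{thm:cnn}}\label{sec:proof}

All terms of \eqref{eq:loss} are nonnegative, and the penalty on each block $\bth_j$ or $\bm v_k$ tends to infinity with the norm of that block. This proves (1). The proof of (2) has three steps. The lemmas used in Steps 1 and 3 are proved in the subsections that follow.

\textbf{Step 1: there is an inactive neuron.}

\begin{lemma}\label{lem:inactive}
Consider \eqref{eq:loss} with any set $\mathcal V\subset\R^N$ of lower-layer parameters, any feature map and any $\Omega\ge0$. There is a set $\mathcal C$ of measure zero such that, for $\bla\in(0,\infty)^m\setminus\mathcal C$, every local minimum has at most $n$ active neurons.
\end{lemma}

Fix such a $\bla$ and a local minimum $\bth^*$. Since $m\ge n+1$, we have $\bth_j^*=\bm0$ for some $j$. Take $\|(\bm w,b)\|\le1$ and replace $\bth_j^*$ by $t^{1/(p+1)}(\pm1,\bm w,b)$, where $t\downarrow0$. The penalty grows by at most $\lambda_jt$. By \eqref{eq:q}, the term $E$ changes by $\mp t\sum_iq_i(\bm w^\top\bm h(x_i;\bm v^*)+b)_+^p+o(t)$. Local minimality, applied with both signs, gives
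\begin{equation}\label{eq:escape}
\Big|\sum_{i=1}^nq_i\big(\bm w^\top\bm h(x_i;\bm v^*)+b\big)_+^p\Big|\le\lambda_j\qquad\text{whenever }\|(\bm w,b)\|\le1 .
\end{equation}

\textbf{Step 2: every filter has norm at least one.}

Suppose that $0<\|\bm v_k^*\|<1$. For small $t>0$, multiply $\bm v_k^*$ by $1+t$ and divide each of $\bm w_1^*,\dots,\bm w_m^*$ by $1+t$. The outputs are unchanged, because $\bm h$ is positively homogeneous in each filter. No neuron penalty increases, and $\Omega$ strictly decreases. This contradicts local minimality.

Suppose instead that $\bm v_k^*=\bm0$. Then $\bm h=\bm0$, so the outputs do not depend on $\bm w_1,\dots,\bm w_m$. Shrinking a nonzero one of these vectors would lower its penalty, so all of them vanish at $\bth^*$. The outputs then do not depend on $\bm v_k$ either, and moving $\bm v_k$ away from zero lowers $\Omega$. This is again a contradiction.

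\textbf{Step 3: the loss derivatives are small.}

\begin{lemma}\label{lem:margin}
Let $\mathcal K$ be a compact set of tuples $(\bm h_1,\dots,\bm h_n)$, each consisting of pairwise distinct vectors. There is $\gamma>0$ such that, for every tuple in $\mathcal K$ and every $\bm q\in\R^n$,
\[
\max_{\|(\bm w,b)\|\le1}\Big|\sum_{i=1}^nq_i(\bm w^\top\bm h_i+b)_+^p\Big|\ge\gamma\|\bm q\|_\infty .
\]
In particular, for each tuple the vectors $((\bm w^\top\bm h_i+b)_+^p)_{i\in[n]}$ span $\R^n$.
\end{lemma}

Padded convolution is multiplication of polynomials, with the filter read backwards. It is therefore injective when the filter is nonzero. The Leaky ReLU is injective too. By Assumption~\ref{as:data}, Lemma~\ref{lem:margin} applies to the compact set
\[
\mathcal K=\big\{(\bm h(x_i;\bar{\bm v}))_{i\in[n]}:\ \|\bar{\bm v}_1\|=\dots=\|\bar{\bm v}_{l-1}\|=1\big\}.
\]
Let $\gamma$ be the resulting constant and set $\lambda_0=\e\gamma$. This number does not depend on $m$, $\lambda_c$, $\bla$ or $\bth^*$.

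By Step 2, $\rho=\prod_k\|\bm v_k^*\|\ge1$. With $\bar{\bm v}_k=\bm v_k^*/\|\bm v_k^*\|$ we have $\bm h(x;\bm v^*)=\rho\,\bm h(x;\bar{\bm v})$. If $\|(\bm w,b)\|\le1$, then also $\|(\bm w/\rho,b)\|\le1$. Hence \eqref{eq:escape} remains true with $\bar{\bm v}$ in place of $\bm v^*$. For $\bla\in(0,\lambda_0)^m\setminus\mathcal C$ we obtain
\[
\gamma\|\bm q\|_\infty\le\lambda_j<\e\gamma .
\]
Thus $\ell'(-y_if_i^*)<\e$ for every $i$, and Assumption~\ref{as:loss} gives $y_if_i^*>0$. \qed

\subsection{Proof of Lemma~\ref{lem:inactive}}

We use the following fact, which needs no continuity or smoothness.

\begin{lemma}\label{lem:generic}
Let $\Theta$ be a subset of a Euclidean space. Let $J:\Theta\to[0,\infty)$ and $\bm r:\Theta\to[0,\infty)^m$ be arbitrary, and put $L_{\bla}=J+\bla^\top\bm r$. There is a set $\mathcal C$ of measure zero such that the following holds for every $\bla\in(0,\infty)^m\setminus\mathcal C$. Each local minimum $\bth^*$ of $L_{\bla}$ has a neighborhood $U$ in $\Theta$ on which
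\[
L_{\bla}(\bth)=L_{\bla}(\bth^*)\quad\Longrightarrow\quad\bm r(\bth)=\bm r(\bth^*).
\]
\end{lemma}

Apply it with $J=E+\Omega$ and $\bm r(\bth)=(r(\bth_j))_{j\in[m]}$. Let $\bla\notin\mathcal C$, let $\bth^*$ be a local minimum, and let $\bm\phi_j\in\R^n$ be the contribution of neuron $j$ to $\bm f^*$.

If more than $n$ neurons are active, there is a vector $\bm c\ne\bm0$, supported on the active neurons, with $\sum_jc_j\bm\phi_j=\bm0$. Keep $\bm v^*$ fixed and, for small $|t|$, set
\[
\bth_j(t)=(1+tc_j)^{1/(p+1)}\,\bth_j^*,\qquad j\in[m].
\]
Then $\bm f(\bth(t))=\bm f^*$ and $r(\bth_j(t))=(1+tc_j)\,r(\bth_j^*)$. So $L_n(\bth(t);\bla)$ is affine in $t$. It has a local minimum at $t=0$, hence it is constant. Lemma~\ref{lem:generic} now gives $c_j\,r(\bth_j^*)=0$ for all $j$. Active neurons have $r(\bth_j^*)>0$, so $\bm c=\bm0$, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:generic}}

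Let $\mathcal U$ be the countable family of nonempty sets $\Theta\cap B$, where $B$ is an open ball with rational center and radius. For $U\in\mathcal U$, define
\[
g_U(\bla)=\inf_{\bth\in U}\big(J(\bth)+\bla^\top\bm r(\bth)\big),\qquad\bla\in(0,\infty)^m .
\]
This function is finite, and it is concave because it is an infimum of affine functions. A finite concave function on an open convex set is differentiable outside a set of measure zero \cite[Theorem~25.5]{rockafellar}. Let $\mathcal C$ be the union of these exceptional sets over $U\in\mathcal U$.

Let $\bla\notin\mathcal C$ and let $\bth^*$ be a local minimum. Choose $U\in\mathcal U$ containing $\bth^*$ with $L_{\bla}(\bth^*)=g_U(\bla)$. Suppose that $\bth\in U$ attains this value. The function
\[
\bla'\mapsto J(\bth)+\bla'^\top\bm r(\bth)-g_U(\bla')
\]
is nonnegative, vanishes at $\bla$ and is differentiable there. Its gradient at $\bla$ is therefore zero, that is, $\bm r(\bth)=\nabla g_U(\bla)$. The same holds for $\bth^*$, so $\bm r(\bth)=\bm r(\bth^*)$. \qed

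\subsection{Proof of Lemma~\ref{lem:margin}}

The maximum is continuous in $(\bm h_1,\dots,\bm h_n,\bm q)$ and positively homogeneous in $\bm q$. By compactness it suffices to show that it is positive when $\|\bm q\|_\infty=1$. Choose $\bm w$ such that the numbers $\bm w^\top\bm h_i$ are distinct. Then choose $b$ such that exactly one index $i$ with $q_i\ne0$ has $\bm w^\top\bm h_i+b>0$. The sum has exactly one nonzero term, and this remains so after $(\bm w,b)$ is normalized. \qed

\section{Conclusions}\label{sec:concl}

The landscape obtained by Liang, Sun and Srikant, with no bad local minima and no decreasing paths to infinity, needs only $n+1$ neurons in the last hidden layer at any depth and in any dimension. In general $n$ neurons are not enough. With explicit additional penalties, every local minimum becomes global, even in fully connected ReLU networks. We leave open whether the latter networks admit a natural regularizer with this property at widths polynomial in both the sample size and the depth.

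\appendix

\section{A Certificate of Global Optimality}

Theorems~\ref{thm:branch} and~\ref{thm:fc} both end with a standard convexity argument, of the kind used in \cite{hv}.

\begin{lemma}\label{lem:cert}
Let $\ell$ be convex and differentiable. Consider a class of networks, each with an output vector $\bm f\in\R^n$ and a cost $R\ge0$. Suppose that one member $(\bm f^*,R^*)$, with $\bm q=-\nabla E(\bm f^*)$, satisfies
\begin{equation}\label{eq:cert}
\bm q^\top\bm f^*=\lambda R^*\qquad\text{and}\qquad\bm q^\top\bm f\le\lambda R\quad\text{for every member }(\bm f,R).
\end{equation}
Then it minimizes $E+\lambda R$ over the class. Suppose also that Assumption~\ref{as:loss} holds and that some member $(\bm f',R')$ has $\gamma'=\min_iy_if_i'>0$. If $\lambda R'<\e\gamma'$, then $y_if_i^*>0$ for all $i$.
\end{lemma}

\begin{proof}
By convexity,
\[
E(\bm f)\ge E(\bm f^*)-\bm q^\top(\bm f-\bm f^*)\ge E(\bm f^*)-\lambda R+\lambda R^*.
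\]
For the second claim, $\ell'\ge0$ gives $\gamma'\sum_i\ell'(-y_if_i^*)\le\bm q^\top\bm f'\le\lambda R'<\e\gamma'$. Hence $\ell'(-y_if_i^*)<\e$ for all $i$, and Assumption~\ref{as:loss} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:branch}}

By homogeneity and compactness, $r(\bm\vartheta)$ is at least a positive multiple of $\|\bm\vartheta\|^\kappa$. So the loss is coercive. Let $\bth^*$ be a local minimum, and write $r_j=r(\bth_j^*)$ and $\bm\phi_j=(\phi(x_i;\bth_j^*))_{i\in[n]}$.

\textbf{Step 1: some branch is zero.} Suppose that all $r_j$ are positive. Since $m\ge n+2$, the $n+1$ linear equations
\[
\sum_jc_j\bm\phi_j=\bm0,\qquad\sum_jc_jr_j=0
\]
have a solution $\bm c\ne\bm0$. Multiply each $\bth_j^*$ by $(1+tc_j)^{1/\kappa}$. The first two terms of \eqref{eq:loss-branch} are unchanged. The third term, which is positive, is multiplied by $g(t)=\prod_j(1+tc_j)^2$. For small $t\ne0$,
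\[
g(t)\,g(-t)=\prod_j(1-t^2c_j^2)^2<1 .
\]
So one of $\pm t$ strictly lowers the loss, a contradiction.

\textbf{Step 2: the certificate.} Replace a zero branch by $t^{1/\kappa}\bm\vartheta$, where $\bm\vartheta$ is arbitrary and $t\downarrow0$. The product term becomes $O(t^2)$, so local minimality gives
\[
\sum_iq_i\,\phi(x_i;\bm\vartheta)\le\lambda\, r(\bm\vartheta).
\]
Summing over the branches of any network gives the inequality in \eqref{eq:cert}, with $R=\sum_jr(\bth_j)$. Next, multiply all of $\bth^*$ by $(1+t)^{1/\kappa}$. The product term stays zero, and the derivative of the loss at $t=0$ is $-\bm q^\top\bm f^*+\lambda R^*$. It must vanish, which is the equality in \eqref{eq:cert}.

By Lemma~\ref{lem:cert}, $\bth^*$ minimizes $E+\lambda R$ over networks with any number of branches. The product term is zero at $\bth^*$ and nonnegative everywhere, so (2) follows. The statement on the training error is the second part of Lemma~\ref{lem:cert}. \qed

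\section{Proof of Theorem~\ref{thm:fc}}

We use the inequality of Marcus and Lopes \cite{marcus}: \emph{for $1\le K\le N$, the function $S_K^{1/K}$ is concave on $[0,\infty)^N$.}

\subsection{Notation and Coercivity}

Let $\bm h_v\in\R^n$ list the values of node $v$ on the data. Define $\nu_v=1$ at input nodes and $\nu_v=\sum_u|\theta_{uv}|\nu_u$ at the other nodes. Define $\omega_v=1$ at the output node and $\omega_v=\sum_w|\theta_{vw}|\omega_w$ at hidden nodes. Then
\[
P=\nu_{\rm out},\qquad F_{uv}=\nu_u\,|\theta_{uv}|\,\omega_v .
\]
Call a path \emph{live} if all its weights are nonzero. Call $\bth$ \emph{balanced} if $\beta_v=0$ at every hidden node.

Let $\bm\xi$ assign a real number to each hidden node, and zero to the input and output nodes. The corresponding \emph{rescaling} of $\bth$ has weights $\theta^{\bm\xi}_{uv}=e^{\xi_v-\xi_u}\theta_{uv}$. It preserves $f$ and the product of the weights on each path. So it changes only the imbalance term of \eqref{eq:loss-fc}. Put $Q_{\bth}(\bm\xi)=\frac12\|\bth^{\bm\xi}\|^2$, and let $H$ be its Hessian at $\bm\xi=\bm0$. Direct differentiation gives
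\begin{equation}\label{eq:Q}
\frac{\partial Q_{\bth}}{\partial\xi_v}(\bm\xi)=\beta_v(\bth^{\bm\xi}),\qquad
\bm\xi^\top H\bm\xi=2\sum_{uv}\theta_{uv}^2(\xi_v-\xi_u)^2 .
\end{equation}

To prove coercivity, fix a sublevel set of the loss. On it, $P$ is bounded and $|\beta_v|\le C$ for some $C>0$. Let $\Delta$ be the number of edges. If an edge at a hidden node has squared weight at least $M'\ge2C$, then some edge on the other side of that node has squared weight at least $(M'-C)/\Delta\ge M'/(2\Delta)$. Let $M=\max_e\theta_e^2$. If $M\ge2C(2\Delta)^l$, we can therefore extend the largest edge to a path whose squared weights are all at least $M/(2\Delta)^l$. Since $P$ is bounded, so is $M$. This proves (1).

From now on, $\bth^*$ is a local minimum.

\subsection{Step 1: Local Minima Are Balanced}

Let $\bm\beta$ be the vector of imbalances at $\bth^*$, extended by zero to the input and output nodes. Rescale by $\bm\xi=-t\bm\beta$. By \eqref{eq:Q}, the derivative of $\sum_v\beta_v^2$ at $t=0$ is $-2\bm\beta^\top H\bm\beta$. It must vanish, so $\beta_u=\beta_v$ whenever $\theta^*_{uv}\ne0$. By the definition of the imbalances,
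\[
\sum_v\beta_v^2=\sum_{uv}(\theta_{uv}^*)^2(\beta_v-\beta_u)=0 .
\]
Each hidden node is therefore either \emph{active}, with a nonzero incoming and a nonzero outgoing weight, or \emph{inactive}, with all incident weights zero. It follows that every nonzero edge lies on a live path and has positive flow.

We also record a \emph{rebalancing property}. If $\bth$ is close to $\bth^*$ and has the same nonzero edges, then it has a balanced rescaling that tends to $\bth^*$ as $\bth\to\bth^*$. To see this, restrict $\bm\xi$ to the active nodes. At $\bth^*$, the equation $\bm\xi^\top H\bm\xi=0$ forces $\bm\xi$ to be constant on every live path, and hence zero. So $H$ is positive definite on these coordinates. The implicit function theorem, applied to $\nabla Q_{\bth}(\bm\xi)=\bm0$ at $(\bth^*,\bm0)$, balances the active nodes. The inactive nodes remain balanced.

\subsection{Step 2: Every Layer Has Many Inactive Nodes}

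We claim that every node has at most $n+1$ nonzero incoming weights. If not, take a node $v$ that violates this, in the lowest possible layer $k$. Let $I$ be a set of exactly $n+2$ nodes $u$ with $\theta^*_{uv}\ne0$. There is a vector $\bm c\ne\bm0$, supported on $I$, that solves the $n+1$ equations
\[
\sum_uc_u\,\theta^*_{uv}\,\bm h_u=\bm0,\qquad\sum_uc_u\,|\theta^*_{uv}|\,\nu_u=0 .
\]
For small $|t|$, replace each $\theta^*_{uv}$ by $(1+tc_u)\theta^*_{uv}$. This has the following effects.
\begin{itemize}[leftmargin=*]
\item The values on the data and the numbers $\nu$ are unchanged at every node. So $E$ and $P$ are unchanged.
\item The numbers $\omega$ are unchanged in layers $k$ and above. So $T_{v'}$ is unchanged for every $v'\ne v$ in these layers.
\item A node $v'$ below layer $k$ still has at most $n+1$ nonzero incoming weights. So $T_{v'}$ stays zero.
\end{itemize}
After rebalancing, the loss has thus changed by exactly $\mu\,(g(t)^2-g(0)^2)$, where
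\[
g(t)=S_{n+2}\Big(\big((1+tc_u)F_{uv}\big)_u\Big)>0
\]
and the flows are those of $\bth^*$. Hence $g$ has a local minimum at $0$. By the Marcus--Lopes inequality, $g^{1/(n+2)}$ is concave near $0$, so it is constant there. The polynomial $g$ is therefore constant.

Now let $I'\subset I$ be the support of $\bm c$. The coefficient of $t^{|I'|}$ in $g$ is
\[
\Big(\prod_{u\in I'}c_uF_{uv}\Big)\,S_{n+2-|I'|}\big((F_{uv})_{u\notin I'}\big).
\]
This is nonzero, since $F_{uv}>0$ for all $u\in I$ and $|I\setminus I'|=n+2-|I'|$. The contradiction proves the claim.

Every active node has a nonzero edge to an active node of the next layer or to the output node. By the claim, layer $k$ has at most $(n+1)^{l+1-k}$ active nodes. By the assumption on $m_k$, it has at least $(n+1)^{l-k}$ inactive nodes.

\subsection{Step 3: The Certificate}

Let $\mathcal A_0\subset\R^n$ consist of the vectors $\bm h_u$ of the $d$ coordinate nodes, and define
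\[
\mathcal A_k=\big\{(\bm z)_+:\ \bm z\in\operatorname{conv}\big(\mathcal A_{k-1}\cup-\mathcal A_{k-1}\cup\{\bm1,-\bm1\}\big)\big\}.
\]
These sets have two properties, both proved by induction on $k$.
\begin{itemize}
\item[(a)] In a network of any widths, a node $v$ of layer $k\le l$ has $\bm h_v\in\nu_v\mathcal A_k$. If $\nu_v>0$, use the convex weights $|\theta_{uv}|\nu_u/\nu_v$. If $\nu_v=0$, then $\bm h_v=\bm0$.
\item[(b)] For $k\ge1$, each element of $\mathcal A_k$ is the value of the root of a tree of hidden nodes, fed by the input nodes. The root is in layer $k$ and has $\nu\le1$, and each node has at most $n+1$ nonzero incoming weights. Indeed, by Carath\'eodory's theorem $\bm z$ is a convex combination of at most $n+1$ of the listed points. For $k\geq2$ we build a separate subtree for each of them other than $\pm\bm1$, and these two are supplied by the bias.
\end{itemize}

Fix a nonzero $\bm g\in\mathcal A_l$. Its tree has at most $(n+1)^{l-k}$ nodes in layer $k$, so by Step 2 it can be placed on inactive nodes of $\bth^*$. Join its root to the output node with weight $\pm t$, where $t>0$. Delete the edges of the tree that lie on none of its live paths. Such an edge either carries the value zero or cannot affect the output. Call the resulting weight vector $\bm\eta_t$. Its output is $\pm t\bm g$ and its path norm is at most $t$.

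We next balance $\bm\eta_t$. Regard $Q_{\bm\eta_t}$ as a function of the coordinates $\xi_v$ of the nodes on its live paths. On a sublevel set, $\xi_v-\xi_u$ is bounded above for every nonzero edge. These increments sum to zero along each path, so they are bounded below as well, and $\bm\xi$ is bounded. Hence $Q_{\bm\eta_t}$ attains its minimum. By \eqref{eq:Q}, the minimizing rescaling $\bar{\bm\eta}_t$ is balanced. Choosing $\xi_v=\frac{k}{l+1}\log t$ in layer $k$ makes all weights $O(t^{1/(l+1)})$. Since $\bar{\bm\eta}_t$ has the least norm among the rescalings, $\bar{\bm\eta}_t\to\bm0$ as $t\downarrow0$.

The nonzero edges of $\bth^*$ and of $\bar{\bm\eta}_t$ have no hidden node in common. Therefore $\bth^*+\bar{\bm\eta}_t$ is balanced, has output $\bm f^*\pm t\bm g$, and has path norm at most $P(\bth^*)+t$. At hidden nodes we still have $T_v=0$. The output node has at most $n+1$ old nonzero edges, with unchanged flows, and one new edge of flow at most $t$. So $T_{\rm out}^2=O(t^2)$. Local minimality gives $\mp t\,\bm q^\top\bm g+\lambda t+o(t)\ge0$ for both signs, that is,
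\[
|\bm q^\top\bm g|\le\lambda\qquad\text{for all }\bm g\in\mathcal A_l .
\]
By (a), every network with $l$ hidden layers, of any widths, now satisfies
\[
\bm q^\top\bm f=\sum_v\theta_{v,\rm out}\,\bm q^\top\bm h_v\le\lambda\sum_v|\theta_{v,\rm out}|\,\nu_v=\lambda P .
\]

Finally, multiply the output weights of $\bth^*$ by $1+t$ and rebalance. All $T_v$ stay zero, so the loss equals $E((1+t)\bm f^*)+\lambda(1+t)P(\bth^*)$. Its derivative at $t=0$ vanishes, which gives $\bm q^\top\bm f^*=\lambda P(\bth^*)$.

Thus \eqref{eq:cert} holds with $R=P$. The last two terms of \eqref{eq:loss-fc} are nonnegative and vanish at $\bth^*$, so Lemma~\ref{lem:cert} proves (2).

Under Assumption~\ref{as:data}, Lemma~\ref{lem:margin} with $p=1$ gives a single-layered ReLU network with outputs $y_1,\dots,y_n$. Passing each of its neurons through $l-1$ further ReLUs, with weight one and bias zero, changes neither its outputs nor its path norm $P'$. The second part of Lemma~\ref{lem:cert} gives zero training error for $\lambda<\lambda_0=\e/P'$. \qed

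\section{Proof of Proposition~\ref{prop:sharp}}

\textbf{The dataset.} Index the samples by $0,\dots,n-1$ and form a graph on these indices. Its edges are those of the cycle $1,2,\dots,7,1$, together with $\{1,4\}$, $\{0,1\}$ and $\{0,4\}$. Its only triangle is $\{0,1,4\}$. Let $D=4n$, and choose $x_i\in\R^n$ such that $\bm z_i=(x_i,1)$ satisfy
\[
\bm z_i^\top\bm z_{i'}=\begin{cases}D&\text{if }i=i',\\ 1&\text{if $i$ and $i'$ are adjacent},\\ -2&\text{otherwise.}\end{cases}
\]
The required Gram matrix of the $x_i$ has diagonal entries $4n-1$ and off-diagonal entries $0$ or $-3$. It is positive definite by diagonal dominance, so such $x_i$ exist and are distinct. Set $y_0=-1$ and $y_i=1$ for $i\ge1$.

We will build a local minimum with outputs $f^*_0=\delta>0$ and $f^*_i=A$ for $i\ge1$. Put $q_+=\ell'(-A)$ and $q_-=\ell'(\delta)$, so that $q_0=-q_-$ and $q_i=q_+$ for $i\ge1$. Fix $A>0$ so large that $q_+(D+1)<\lambda_0$. The number $\delta$ is chosen below. Let
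\[
G(\bm u)=\sum_iq_i(\bm u^\top\bm z_i)_+^2 .
\]

\textbf{The directions.} We list $n$ vectors. Near each of them $G$ is a quadratic form, and the vector is an eigenvector for its largest eigenvalue, which is simple.
\begin{itemize}[leftmargin=*]
\item For each of the seven cycle edges $\{i,i'\}$, take $\bm z_i+\bm z_{i'}$. This edge lies in no triangle, so the inner product with every other sample is at most $-1$. The local matrix is $q_+(\bm z_i\bm z_i^\top+\bm z_{i'}\bm z_{i'}^\top)$. Its nonzero eigenvalues are $q_+(D\pm1)$, and our vector belongs to the larger one.
\item For each $i\ge8$, take $\bm z_i$. The local matrix is $q_+\bm z_i\bm z_i^\top$, and the eigenvalue is $q_+D$.
\item Take $\bm u=\bm z_1+\bm z_4-\tau\bm z_0$, where $\tau\in(0,2/D)$ solves
\[
q_-(2-\tau D)=q_+\tau(D+1-\tau).
\]
On this interval the left side decreases to zero and the right side increases from zero. So $\tau$ exists, is unique, and is continuous in $\delta\ge0$. The inner product of $\bm u$ is $D+1-\tau$ with $\bm z_1$ and $\bm z_4$, is $2-\tau D>0$ with $\bm z_0$, and is at most $-1+2\tau<0$ with every other sample. The local matrix is
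\[
M=q_+(\bm z_1\bm z_1^\top+\bm z_4\bm z_4^\top)-q_-\bm z_0\bm z_0^\top ,
\]
and the equation for $\tau$ gives $M\bm u=q_+(D+1-\tau)\bm u$. Since $M\preceq q_+(\bm z_1\bm z_1^\top+\bm z_4\bm z_4^\top)$, the second largest eigenvalue of $M$ is at most $q_+(D-1)$, which is smaller.
\end{itemize}
Normalize these vectors to unit vectors $\hat{\bm u}_1,\dots,\hat{\bm u}_n$, and put $\lambda_j^*=G(\hat{\bm u}_j)\in(0,\lambda_0)$. Near any positive multiple of $\hat{\bm u}_j$ we have
\begin{equation}\label{eq:G}
G(\bm u)\le\lambda_j^*\|\bm u\|^2,\qquad\text{with equality only for multiples of }\hat{\bm u}_j .
\end{equation}

\textbf{The magnitudes.} Let $\bm\psi_j=((\hat{\bm u}_j^\top\bm z_i)_+^2)_i$, and let $\bm e_i$ be the standard basis vectors. Up to positive factors, the vectors $\bm\psi_j$ are
\[
\bm e_i+\bm e_{i'}\ \ (\{i,i'\}\text{ a cycle edge}),\qquad\bm e_i\ \ (i\ge8),\qquad\bm e_1+\bm e_4+\eta\,\bm e_0,
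\]
where $\eta=(2-\tau D)^2/(D+1-\tau)^2$. They are linearly independent, because the cycle is odd and $\eta>0$.

As $\delta\downarrow0$, the number $\eta$ has a positive limit. So we can fix $\delta>0$ with $c=\delta/\eta<A/2$. Give the last displayed vector the coefficient $c$. Give the edges $\{1,2\}$ and $\{3,4\}$ the coefficient $A/2-c$, the edge $\{2,3\}$ the coefficient $A/2+c$, and the other cycle edges $A/2$. Give each $\bm e_i$ with $i\ge8$ the coefficient $A$. The resulting sum is $\bm f^*$. Hence $\bm f^*=\sum_jt_j\bm\psi_j$ with all $t_j>0$, and the parameters $\bth_j^*=t_j^{1/3}(1,\hat{\bm u}_j)$ produce these outputs.

\textbf{Local minimality.} For $\bth$ near $\bth^*$ all $a_j$ are positive. By \eqref{eq:G} and the AM--GM inequality,
\[
\bm q^\top\bm f(\bth)=\sum_ja_jG(\bm u_j)\le\sum_j\lambda_j^*a_j\|\bm u_j\|^2\le\sum_j\lambda_j^*r(\bth_j),
\]
with equality at $\bth^*$. Writing $\bm f=\bm f(\bth)$, we obtain
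\[
L_n(\bth;\bla^*)-L_n(\bth^*;\bla^*)=\Big[E(\bm f)-E(\bm f^*)+\bm q^\top(\bm f-\bm f^*)\Big]+\Big[\sum_j\lambda_j^*r(\bth_j)-\bm q^\top\bm f\Big].
\]
Both brackets are nonnegative. By strict convexity, the first vanishes only if $\bm f=\bm f^*$. The second vanishes only if $\bm u_j=a_j\hat{\bm u}_j$ for all $j$. If both vanish, then $\sum_ja_j^3\bm\psi_j=\sum_jt_j\bm\psi_j$, and linear independence gives $\bth=\bth^*$. So $\bth^*$ is a strict local minimum.

Choose a small closed ball centered at $\bth^*$ on which $f(x_0;\bth)>0$, and on whose boundary $L_n(\cdot\,;\bla^*)$ is strictly larger than at the center. By compactness, the latter property persists for all $\bla$ near $\bla^*$. For such $\bla$, a minimizer over the ball is an interior point. It is therefore a local minimum, and it misclassifies $x_0$. \qed

\section{Proofs of Propositions~\ref{prop:depth} and~\ref{prop:other}}

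\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Take $x_i=i\bm e_1$ and $y_i=(-1)^i$ for $i\in[n]$. For $t>0$ we have $\bm h(t\bm e_1;\bm v)=t\,\bm h(\bm e_1;\bm v)$. So $g(t)=f(t\bm e_1;\bth)$ has the form $\sum_{j=1}^ma_j(\alpha_jt+b_j)_+^p$.

If a continuous piecewise affine function strictly alternates in sign at $N$ points, then it has slopes of alternating signs in the $N-1$ gaps. It therefore has at least $N-2$ breakpoints. Suppose that the training error is zero. For $p=1$, apply this fact to $g$ with $N=n$. For $p=2$, apply it to $g'$, which alternates in sign at $N=n-1$ points by the mean value theorem. In both cases there are at most $m$ breakpoints, so $m\ge n-p-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:other}]
Lemma~\ref{lem:inactive} and the derivation of \eqref{eq:escape} apply to any lower layers. By hypothesis, the closure of $\{(\bm h(x_i;\bm v))_{i\in[n]}:\bm v\in\mathcal V\}$ is a compact set of tuples of distinct vectors. Let $\gamma$ be its constant from Lemma~\ref{lem:margin}, and put $\lambda_0=\e\gamma$. Then \eqref{eq:escape} gives $\|\bm q\|_\infty<\e$, and Assumption~\ref{as:loss} gives zero training error.
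\end{proof}

\end{document}
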